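# A short proof, by rotation, of the calm B-differentiability of the projector onto a circular cone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thinh proved in 2020 that the metric projector onto a circular cone is calmly B-differentiable at every point. We give a short proof of this theorem for every dimension and every half-aperture in $(0,\pi/2)$. Up to a quadratic error, a perturbation of a point is a displacement in a plane through the axis followed by a rotation about the axis. The projector is piecewise linear in the plane and commutes with the rotation, and the theorem follows. The proof uses no spectral decomposition, no formula for the derivative and no chain rule, and it treats interior, boundary and exterior points together. As an application, we rederive the Fréchet normal cone to the circular cone complementarity set and the resulting optimality condition for programs whose constraint Jacobian is surjective.

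**Key words:** calm B-differentiability, circular cone, metric projection, rotational symmetry, complementarity set, Fréchet normal cone

## 1. INTRODUCTION

Complementarity constraints over a convex cone can be written in terms of the metric projector onto that cone. Optimality conditions for such constraints therefore depend on how well the projector is approximated by its directional derivative. Calm B-differentiability says that the error is quadratic.

Ye and Zhou [1, Lemma 4.1] proved this property for the second-order cone. They used it, following a technique of Ding, Sun and Ye [2], to identify the proximal and Fréchet normal cones to the complementarity set. Thinh [3, Theorem 3.2] extended the property to circular cones, and also computed the Fréchet normal cone in that setting; see [4] for related work. The proofs of calm B-differentiability in [1] and [3] start from the spectral formula for the projector and from known formulas for its directional derivative, given for circular cones in [5] and [6]. They then estimate the remainder in six regions.

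A shorter route goes through general nonsmooth calculus. Away from the axis, the spectral formula is built from smooth maps and positive parts, so Griewank's second-order estimate for piecewise linearizations [7] applies; points of the axis are handled separately. Alternatively, one can pass through strong semismoothness, which is inherited by functions defined through the spectral decomposition [8]. These arguments need the spectral formula together with a calculus theorem.

The proof below needs neither. Its ingredients are the nonexpansiveness of the projector, the projection onto a wedge in the plane, and the expansion $\exp A=I+A+O(\|A\|^2)$. The existence of the directional derivative is obtained along with the estimate. Differentiating along the orbits of a symmetry group is a known device for smooth spectral functions; see Drusvyatskiy and Kempton [9, Section 5] and the references there. Our contribution is to combine it with nonexpansiveness, which makes it work at the kinks of the projector as well.

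Section 2 contains the planar lemma, and Section 3 the proof of the theorem. Section 4, which that proof does not use, recovers the two applications given in [3].

## 2. PRELIMINARIES

Fix $m\ge1$ and $\theta\in(0,\pi/2)$, and write points of $\mathbb R^{m+1}$ as $x=(x_0,x_r)\in\mathbb R\times\mathbb R^m$. Vectors carry the Euclidean norm and matrices the operator norm. We put $t_+:=\max\{t,0\}$. The *circular cone* and its dual are

$$\mathcal K:=\{x\mid \|x_r\|\le x_0\tan\theta\},\qquad \mathcal K^*=\{y\mid \|y_r\|\le y_0\cot\theta\}.$$

Let $\Pi(x)$ be the point of $\mathcal K$ nearest to $x$. We use two properties shared by the projectors onto all closed convex sets.

**(P1)** $\|\Pi(x)-\Pi(x')\|\le\|x-x'\|$ for all $x,x'$.

**(P2)** $\Pi(Qx)=Q\Pi(x)$ for every orthogonal matrix $Q$ with $Q\mathcal K=\mathcal K$. This follows from the uniqueness of nearest points.

The *axis* is the line $\mathbb R\times\{0\}$. An orthogonal matrix that fixes the axis pointwise preserves $x_0$ and $\|x_r\|$, so (P2) applies to it. An *axial plane* is a two-dimensional subspace containing the axis, that is, a set

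$$E_e:=\{(s,te)\mid s,t\in\mathbb R\},\qquad e\in\mathbb R^m,\ \|e\|=1.$$

The *directional derivative* of a map $F$ is $F'(x;h):=\lim_{t\downarrow0}\,(F(x+th)-F(x))/t$, when this limit exists.

**Lemma 2.1** For each $x$ there is $\varepsilon>0$ with the following property. If $x$ and $k$ lie in a common axial plane, then $\Pi'(x;k)$ exists, and

$$\Pi(x+k)=\Pi(x)+\Pi'(x;k)\quad\text{whenever }\|k\|<\varepsilon. \tag{2.1}$$

*Proof.* Let $E$ be an axial plane containing $x$ and $k$. Applying (P2) to the reflection whose fixed space is $E$ gives $\Pi(E)\subset E$. Hence $\Pi$ acts on $E$ as the projector onto the planar wedge $\mathcal K\cap E$.

The two edges of this wedge and their outward normals cut $E$ into four closed convex sectors, and $\Pi$ is linear on each. It is the identity on the wedge and zero on the polar wedge. On each of the two right-angled sectors between them, it is the orthogonal projection onto the line of the adjacent edge.

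Let $\varepsilon>0$ be the distance from $x$ to the union of the sectors that do not contain $x$, with $\varepsilon=\infty$ if there are none. This number does not depend on $E$: writing $E=E_e$ with $x_r=\|x_r\|e$, the wedge is always $|t|\le s\tan\theta$, and $x$ is always the point $(s,t)=(x_0,\|x_r\|)$.

If $\|k\|<\varepsilon$, a sector containing $x+k$ also contains $x$. So $\Pi$ is affine on the segment $[x,x+k]$, which gives (2.1). For longer $k$, the derivative exists by rescaling. □

## 3. CALM B-DIFFERENTIABILITY OF THE PROJECTOR ONTO A CIRCULAR CONE

**Definition 3.1** ([1]) A map $F$ is *calmly B-differentiable* at $x$ if $F'(x;h)$ exists for all $h$ and

$$F(x+h)-F(x)-F'(x;h)=O(\|h\|^2)\quad\text{as }h\to0.$$

**Theorem 3.2** ([3, Theorem 3.2]) The projector $\Pi$ is calmly B-differentiable at every $x\in\mathbb R^{m+1}$.

*Proof.* Fix $x$. The constants in the $O$-terms may depend on $x$ but not on $h$. We first write each $h$ as

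$$h=k+Ax, \tag{3.1}$$

where $x$ and $k$ lie in a common axial plane, $A$ is skew-symmetric and vanishes on the axis, $\|k\|\le\|h\|$, and $\|A\|=O(\|h\|)$.

If $x$ is on the axis, take $k=h$ and $A=0$. Otherwise, let $k$ be the orthogonal projection of $h$ onto the axial plane through $x$, and put

$$w:=h-k,\qquad n:=\frac{(0,x_r)}{\|x_r\|^2},\qquad A:=wn^{\mathrm T}-nw^{\mathrm T}. \tag{3.2}$$

Both $w$ and $n$ are orthogonal to the axis, $\langle n,x\rangle=1$ and $\langle w,x\rangle=0$. Hence $A$ vanishes on the axis and $Ax=w$. Also $\|A\|=\|w\|/\|x_r\|$, because $w\perp n$.

The matrix $Q:=\exp A$ is orthogonal, fixes the axis pointwise, and equals $I+A+O(\|h\|^2)$. By (3.1), $Q(x+k)=x+h+O(\|h\|^2)$. Therefore, for small $h$,

$$
\begin{aligned}
\Pi(x+h)&=\Pi\big(Q(x+k)\big)+O(\|h\|^2) &&\text{by (P1)}\\
&=Q\,\Pi(x+k)+O(\|h\|^2) &&\text{by (P2)}\\
&=\Pi(x+k)+A\Pi(x)+O(\|h\|^2) &&\text{as }\|\Pi(x+k)-\Pi(x)\|\le\|h\|\\
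&=\Pi(x)+\Pi'(x;k)+A\Pi(x)+O(\|h\|^2) &&\text{by (2.1).}
\end{aligned}
$$

Replacing $h$ by $th$, with $t>0$, replaces $(k,A)$ by $(tk,tA)$. Letting $t\downarrow0$ shows that $\Pi'(x;h)$ exists for every $h$ and that

$$\Pi'(x;h)=\Pi'(x;k)+A\Pi(x). \tag{3.3}$$

The expansion above is thus the required estimate. □

**Remark 3.3** The proof also gives an explicit constant. Let $\|h\|<\varepsilon$, with $\varepsilon$ from Lemma 2.1. The remainder vanishes if $x_r=0$, and otherwise

$$\|\Pi(x+h)-\Pi(x)-\Pi'(x;h)\|\le\frac{2\|h\|^2}{\|x_r\|}.$$

Indeed, since $A$ is skew-symmetric, $\|Q-I\|\le\|A\|$ and $\|Q-I-A\|\le\|A\|^2/2$. Moreover, $Q-I-A$ vanishes on the axis. So whenever $\|p_r\|\le\|x_r\|$ and $\|q\|\le\|k\|$,

$$\|Q(p+q)-(p+q)-Ap\|\le\frac{\|w\|^2/2+\|w\|\,\|k\|}{\|x_r\|}\le\frac{\|h\|^2}{\|x_r\|}.$$

The two errors made in the proof correspond to $(p,q)=(x,k)$ and $(p,q)=(\Pi(x),\Pi(x+k)-\Pi(x))$. The second pair is admissible by (P1), because $\Pi$ maps the axis into itself.

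## 4. APPLICATION

The *circular cone complementarity set* is

$$\Gamma:=\{(x,y)\mid x\in\mathcal K,\ y\in\mathcal K^*,\ \langle x,y\rangle=0\}.$$

A vector $\xi$ belongs to the *Fréchet normal cone* $\widehat N_C(p)$ to a set $C$ at $p\in C$ if $\langle\xi,p'-p\rangle\le o(\|p'-p\|)$ as $p'\to p$ in $C$. It is a *proximal normal* if this holds with $O(\|p'-p\|^2)$ on the right.

The following formula is [3, Theorem 4.1]. The criterion (4.1) used to prove it is the one in [1, Lemma 4.2], which adapts [2].

**Theorem 4.1** Let $(x,y)\in\Gamma$, and put $\hat x:=(x_0\tan^2\theta,-x_r)$ and $\hat y:=(y_0\cot^2\theta,-y_r)$. Every Fréchet normal to $\Gamma$ at $(x,y)$ is a proximal normal, and $\widehat N_\Gamma(x,y)$ consists of the pairs $(u,v)$ such that

$$
\begin{cases}
v=0 & \text{if } x=0,\ y\in\operatorname{int}\mathcal K^*;\\
u=0 & \text{if } x\in\operatorname{int}\mathcal K,\ y=0;\\
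u\perp x,\ v\perp y,\ x_0u+y_0(v_0,-\cot^2\theta\,v_r)\in\mathbb R\hat x & \text{if } x\in\operatorname{bd}\mathcal K\setminus\{0\},\ y\in\operatorname{bd}\mathcal K^*\setminus\{0\};\\
\langle u,\hat y\rangle\le0,\ v\in\mathbb R_-\hat y & \text{if } x=0,\ y\in\operatorname{bd}\mathcal K^*\setminus\{0\};\\
u\in\mathbb R_-\hat x,\ \langle v,\hat x\rangle\le0 & \text{if } x\in\operatorname{bd}\mathcal K\setminus\{0\},\ y=0;\\
u\in-\mathcal K^*,\ v\in-\mathcal K & \text{if } x=y=0.
\end{cases}
$$

*Proof.* The optimality condition for projection onto a closed convex cone says that $(x',y')\in\Gamma$ if and only if $x'=\Pi(x'-y')$. Hence $\Phi(\zeta):=(\Pi(\zeta),\Pi(\zeta)-\zeta)$ is a Lipschitz bijection from $\mathbb R^{m+1}$ onto $\Gamma$, with Lipschitz inverse $(x',y')\mapsto x'-y'$. Put $z:=x-y$. By Theorem 3.2,

$$\langle(u,v),\Phi(z+h)-\Phi(z)\rangle=\psi(h)+O(\|h\|^2),$$

where $\psi(h):=\langle u,\Pi'(z;h)\rangle+\langle v,\Pi'(z;h)-h\rangle$. Since $\psi$ is positively homogeneous, every Fréchet normal $(u,v)$ satisfies

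$$\psi(h)\le0\quad\text{for all }h. \tag{4.1}$$

Conversely, (4.1) makes $(u,v)$ a proximal normal, and hence a Fréchet normal. It remains to make (4.1) explicit.

*Case 1: $x\in\operatorname{int}\mathcal K$ or $y\in\operatorname{int}\mathcal K^*$.* If $x\in\operatorname{int}\mathcal K$, then $y=0$, $\Pi$ is the identity near $z$, and $\psi(h)=\langle u,h\rangle$. If $y\in\operatorname{int}\mathcal K^*$, then $x=0$, $\Pi$ vanishes near $z$, and $\psi(h)=-\langle v,h\rangle$. This gives the first two lines.

*Case 2: $x=y=0$.* Here $\Pi'(0;h)=\Pi(h)$, so (4.1) says that $(u,v)$ is polar to $\Gamma$. The last line follows, since $\Gamma$ contains $\mathcal K\times\{0\}$ and $\{0\}\times\mathcal K^*$ and is contained in $\mathcal K\times\mathcal K^*$.

*Case 3: $x\in\operatorname{bd}\mathcal K$ and $y\in\operatorname{bd}\mathcal K^*$, not both zero.* As $x\perp y$, there are a unit vector $e$ and numbers $\alpha,\beta\ge0$ with

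$$x=\alpha a,\qquad y=\beta b,\qquad a:=(\cos\theta,\sin\theta\,e),\qquad b:=(\sin\theta,-\cos\theta\,e).$$

The vectors $a,b$ form an orthonormal basis of $E:=E_e$. We have $z_r=\rho e$ with $\rho:=\alpha\sin\theta+\beta\cos\theta>0$. The sectors of Lemma 2.1 show that $\Pi(\sigma a+\tau b)=\sigma_+a+\tau_+b$ on the half-plane $\{(s,te)\mid t\ge0\}$, which is a neighborhood of $z=\alpha a-\beta b$ in $E$.

Write $h=\sigma a+\tau b+w$ with $w\perp E$. The matrix (3.2), formed at $z$, satisfies $A\Pi(z)=Ax=(\alpha\sin\theta/\rho)\,w$. Hence (3.3) gives

$$\psi(h)=\psi_1(\sigma)+\psi_2(\tau)+\rho^{-1}\langle\alpha\sin\theta\,u-\beta\cos\theta\,v,\ w\rangle,$$

where

$$
\psi_1(\sigma)=\begin{cases}\sigma\langle u,a\rangle,&\alpha>0,\\ \sigma_+\langle u,a\rangle+(-\sigma)_+\langle v,a\rangle,&\alpha=0,\end{cases}
\qquad
\psi_2(\tau)=\begin{cases}-\tau\langle v,b\rangle,&\beta>0,\\ \tau_+\langle u,b\rangle+(-\tau)_+\langle v,b\rangle,&\beta=0.\end{cases}
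$$

Since $\sigma,\tau,w$ vary independently, (4.1) is equivalent to the following three conditions:

(i) $\langle u,a\rangle=0$ if $\alpha>0$, while $\langle u,a\rangle\le0$ and $\langle v,a\rangle\le0$ if $\alpha=0$;

(ii) $\langle v,b\rangle=0$ if $\beta>0$, while $\langle u,b\rangle\le0$ and $\langle v,b\rangle\le0$ if $\beta=0$;

(iii) $\alpha\sin\theta\,u-\beta\cos\theta\,v\in E$.

Note that $\hat x=\alpha\tan\theta\,b$ and $\hat y=\beta\cot\theta\,a$. For $\alpha=0$, the conditions say that $\langle u,a\rangle\le0$ and $v\in\mathbb R_-a$, which is the fourth line. For $\beta=0$, they say that $u\in\mathbb R_-b$ and $\langle v,b\rangle\le0$, which is the fifth.

For $\alpha,\beta>0$, conditions (i) and (ii) mean $u\perp x$ and $v\perp y$. Under them, the vector $d:=x_0u+y_0(v_0,-\cot^2\theta\,v_r)$ satisfies

$$\langle d,a\rangle=x_0\langle u,a\rangle+y_0\cot\theta\,\langle v,b\rangle=0.$$

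The component of $d$ orthogonal to $E$ is $\cot\theta$ times that of the vector in (iii). So (iii) is equivalent to $d\in\mathbb Rb=\mathbb R\hat x$, which is the third line. □

Now let $f:\mathbb R^\ell\to\mathbb R$ and $F=(G,H):\mathbb R^\ell\to\mathbb R^{m+1}\times\mathbb R^{m+1}$ be continuously differentiable, and consider the program

$$\text{minimize } f(p)\quad\text{subject to}\quad\mathcal K\ni G(p)\perp H(p)\in\mathcal K^*. \tag{MPCCC}$$

**Theorem 4.2** ([3, Theorem 4.3]) If $\bar p$ is a local solution of (MPCCC) and $\nabla F(\bar p)$ is surjective, then

$$0\in\nabla f(\bar p)+\nabla F(\bar p)^{\mathrm T}\widehat N_\Gamma(F(\bar p)).$$

*Proof.* The feasible set is $C=F^{-1}(\Gamma)$. Local minimality gives $-\nabla f(\bar p)\in\widehat N_C(\bar p)$ [10, Theorem 6.12]. Surjectivity of $\nabla F(\bar p)$ gives $\widehat N_C(\bar p)=\nabla F(\bar p)^{\mathrm T}\widehat N_\Gamma(F(\bar p))$ [10, Exercise 6.7]. □

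## 5. CONCLUSION

The projector onto a circular cone is calmly B-differentiable because it is nonexpansive, commutes with rotations about the axis, and is piecewise linear on axial planes. All of the nonsmoothness lies in the planar problem, where the first-order expansion is exact for small displacements. The quadratic error comes only from linearizing a rotation. The same splitting reduces the normal cone computation at nonzero boundary pairs to two scalar complementarity conditions and one linear condition.
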